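# Oracle-Efficient Differentially Private Synthetic Data in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block, Bun, Desai, Shetty and Wu showed that public data and an optimization oracle suffice to privately learn any real-valued class of bounded Gaussian complexity. Their private sample size grows like $\alpha^{-14}$ in the target error $\alpha$, and they asked whether the non-private rate can be reached. We show that it can, even for the harder task of releasing synthetic data. For every class of bounded functions, our algorithm reweights a public sample so that all of the functions have nearly their private means. With $n$ private samples and $(\varepsilon,\delta)$-differential privacy, the error is the worst-case sampling error of $\varepsilon n$ non-private samples, up to logarithmic factors. The density ratio between the private and public distributions enters the error only through these logarithms. The algorithm accesses the class only by linear optimization, so it runs in polynomial time for mean estimation in any norm whose subgradients can be computed efficiently. For regression over a class of Gaussian complexity $\sqrt d$, it gives the optimal private sample size $\widetilde\Theta(d/(\varepsilon\alpha^2))$.

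## 1 Introduction

Some of the simplest statistical problems, such as learning a threshold on the line, have no differentially private solution [BNSV15, ALMM19]. Public data removes this obstacle. One can use it to build a finite cover of the function class and then select privately from the cover [ABM19]. The cover is exponentially large, however, so the procedure is slow even when the non-private problem is easy.

Block, Bun, Desai, Shetty and Wu [BBDSW24] replaced the cover by polynomially many calls to an empirical risk minimization (ERM) oracle. They also allowed distribution shift, requiring only that the private distribution have density at most $1/\sigma$ with respect to the public one. The price was a large polynomial loss in sample complexity, and they left open whether this loss is necessary. For general real-valued classes, even the known inefficient learners lose a power of the accuracy [UMBGA24].

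We show that, up to logarithms, privacy costs at most a factor $1/\varepsilon$ in sample size, and oracle efficiency costs nothing beyond that. Moreover, the algorithm can release a synthetic distribution that is accurate for the whole class at once. Below, $\mathfrak R_N(\mathcal F)$ is the worst-case Rademacher average of $\mathcal F$ on $N$ points.

**Theorem 1 (Informal version of Theorem 2).** *Let $\mathcal F$ be any class of functions into $[-1,1]$, and let the private distribution $\nu$ have density at most $1/\sigma$ with respect to the public one. There is an $(\varepsilon,\delta)$-differentially private algorithm that uses $n$ private samples, together with polynomially many public samples and linear optimizations over $\mathcal F$, and returns a distribution $\widehat\nu$ with*
$$\sup_{f\in\mathcal F}\big|\mathbb E_{\widehat\nu}f-\mathbb E_\nu f\big|\le \operatorname{polylog}\Big(\frac n{\sigma\delta}\Big)\cdot\Big(\mathfrak R_{\lceil\varepsilon n\rceil}(\mathcal F)+\frac1{\sqrt{\varepsilon n}}\Big).$$

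For constant $\varepsilon$, the Rademacher term is necessary for each individual class, even without privacy (Proposition 1). The theorem has three consequences.

First, running ERM on $\widehat\nu$ answers the question of [BBDSW24] for regression under approximate privacy (Theorem 3). The table lists private sample sizes for Gaussian complexity $\sqrt d$ and a convex $1$-Lipschitz loss, without logarithmic factors.

| Result | Classes | Private samples | Oracle-efficient |
|---|---|---|---|
| [BBDSW24] | all | $d^5/(\sigma^{12}\varepsilon^3\alpha^{14})$ | yes |
| [BBDSW24] | convex | $d/(\sigma^4\varepsilon\alpha^5)$ | yes |
| [UMBGA24], $\sigma=1$ | all | $d/(\varepsilon\alpha^3)$ | no |
| Theorem 3 | all | $d/(\varepsilon\alpha^2)$ | yes |
| Lower bound | worst case | $d/(\varepsilon\alpha^2)$ | any algorithm |

Second, when $\mathcal F$ is the dual ball of a norm, the oracle only has to compute a subgradient of that norm. For example, the mean of $p\times p$ matrices of operator norm at most one can be released in polynomial time, with operator norm error $\widetilde O(\sqrt{\log p/(\varepsilon n)})$.

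Third, on a finite domain no public data is needed. The same error is achieved for every data set, in time polynomial in the domain size (Corollary 1).

The result has limitations. It needs $\delta>0$, and its privacy guarantee assumes that the oracle meets its specification. It also uses $\widetilde O((\varepsilon n)^3/\sigma)$ public samples, a higher power of the non-private sample size than in earlier work. We have not optimized the powers of the logarithms.

### 1.1 Related Work

**Private query release.** Private multiplicative weights [HR10, HLM12] attains the rate of Theorem 1 in the $\ell_\infty$ norm, in time polynomial in the number of queries. The projection mechanism [NTZ13] attains it in the Euclidean norm. For general real-valued classes, Roth [Rot10] gave inefficient mechanisms governed by the fat-shattering dimension at a single scale. Błasiok et al. [BBNS19] applied chaining to the data universe to bound Euclidean error, whereas we chain over the queries. Earlier oracle-efficient methods either enumerate the queries [VTBSW20] or need small separator sets for both the class and its dual [NRW19].

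**Public data and smoothness.** Query release for smooth distributions was introduced in [HR10]. Haghtalab, Roughgarden and Shetty [HRS20] obtained the rate of Theorem 1 for Boolean VC classes by running multiplicative weights on an exponentially large cover. This is the closest statistical result. Reweighting a public sample also appears in [LVSUW21, BSV21], for explicit lists of queries. Bassily et al. [BCMNUW20] study how little public data is needed to release Boolean queries. For learning, Ullah et al. [UMBGA24] obtained the rate $(\varepsilon n)^{-1/2}$ efficiently for Euclidean generalized linear models. For general classes with $\mathfrak R_N=O(N^{-1/2})$ they obtained $(\varepsilon n)^{-1/3}$, inefficiently.

**Techniques.** Our basic step comes from [BBDSW24]: perturb the objective with Gaussians on public points, average the solutions, and perturb the output. We analyze it through Gaussian smoothing, as in [ALST14], rather than through anti-concentration. The shrinking search regions are related to iterative localization [FKT20], and the growing random samples to Clarkson's algorithm [Cla95].

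Our treatment of outliers is a form of propose-test-release [DL09]. It draws on stability under subsampling [ST13] and under deletions [GKKMMZ23]. Steinke and Steinke [SS25] use the size of a minimum hitting set as a low-sensitivity score, and note that it may be intractable. In our setting the fractional relaxation suffices.

## 2 Preliminaries

Throughout, $\mathcal F$ is a class of functions from a domain $\mathcal X$ to $[-1,1]$, and $K$ is the set of finite convex combinations of $\mathcal F\cup-\mathcal F$. For a signed measure $h$ we write $h(f)=\int f\,dh$ and
$$\|h\|_{\mathcal F}=\sup_{f\in\mathcal F}|h(f)|=\sup_{v\in K}h(v).$$

**Definition 1 (Differential privacy).** Two data sets in $\mathcal X^n$ are *neighbors* if they differ in one entry. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$*-private* if $\mathbb P(\mathcal A(\mathcal D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal D')\in E)+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all events $E$. We require this for every fixed value of the public data.

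**Definition 2 (Smoothness).** A distribution $\nu$ is $\sigma$*-smooth* with respect to $\mu$ if $d\nu/d\mu\le1/\sigma$. In accuracy statements, the private data $\mathcal D=(X_1,\dots,X_n)\sim\nu^n$ and the public data $Z=(Z_1,\dots,Z_m)\sim\mu^m$ are independent.

**Definition 3 (Oracles).** A *linear oracle* takes a finitely supported signed measure $h$ and a tolerance $\zeta>0$. It deterministically returns some $f\in\mathcal F$ with $h(f)\le\inf_{f'\in\mathcal F}h(f')+\zeta\|h\|_1$, which can then be evaluated at any point. The *ERM oracle* of [BBDSW24] minimizes $\sum_i\ell_i(f(x_i))$ for arbitrary functions $\ell_i$, and so provides a linear oracle.

An algorithm is *oracle-efficient* if it runs in expected polynomial time when each oracle call is charged $1/\zeta$. We assume exact real arithmetic and noise sampling, and we suppress measurability questions.

**Definition 4 (Complexity).** For independent uniform signs $\xi_i$, let
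$$\mathfrak R_N(\mathcal F)=\sup_{x_1,\dots,x_N}\mathbb E\Big\|\frac1N\sum_{i=1}^N\xi_i\delta_{x_i}\Big\|_{\mathcal F}.$$
As in [BBDSW24], $\mathcal F$ has *Gaussian complexity at most* $\sqrt d$ if $\mathbb E\sup_f\sum_{i\le N}g_if(x_i)\le\sqrt{dN}$ for all $N$ and all points $x_i$, where the $g_i$ are standard Gaussians. For $d\ge1$ this implies $\mathfrak R_N(\mathcal F)\le4\sqrt{d/N}$.

**Notation.** For $z\in[m]$ we write $v_z=v(Z_z)$ and $\|v\|_Z=\max_z|v_z|$. Probability vectors on $[m]$ are identified with distributions on the public points. The empirical distribution of $\mathcal D$ is $P_{\mathcal D}$. The notation $\widetilde O$ hides powers of logarithms of the problem parameters, including $1/\sigma$, $1/\delta$ and $1/\beta$.

## 3 An Algorithm for Differentially Private Synthetic Data

The algorithm maintains weights $w$ on the public sample. It repeatedly looks for a function whose mean under $\nu$ exceeds its mean under $w$, and moves $w$ in that direction. Identifying the best such function to the final accuracy would cost too much privacy. We therefore identify it one scale at a time:

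1. Given a public center $c\in K$ within distance $\gamma$ of a nearly best function, privately find a center $c'$ within distance $\gamma/2$ of one.
2. If the increment $c'-c$ already separates $\nu$ from $w$, update $w$ with it and start again. Otherwise continue at scale $\gamma/2$.

Suppose that $\mathfrak R_N(\mathcal F)\le a$ and $n\approx N$. At scale $\gamma$ the class has metric entropy about $Na^2/\gamma^2$, and a typical record contributes only about $\gamma$ to $v-c$. This lets us carry out the first step with squared privacy parameter about $(a/\gamma)^2$. An update with an increment of size $\gamma$ lowers a relative entropy by about $(a/\gamma)^2$ as well. The cost therefore matches the progress at every scale, and the total cost is logarithmic.

**Parameters.** Fix an integer $N\ge2$, a number $a\in[N^{-1/2},1]$ and a large absolute constant $C_0$. Set
$$\Lambda=\Big\lceil C_0\log\frac{N}{\sigma\delta}\Big\rceil,\quad n=\Lambda^{12}N,\quad m=\Big\lceil\frac{\Lambda^{18}N^3}\sigma\Big\rceil,\quad k=\Lambda^2,\quad I=\lfloor\log_2m\rfloor+1 .$$
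The *scales* are those $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\gamma\ge\Lambda^2a$, and $L$ is their number. At scale $\gamma$ we use
$$\eta=\frac\gamma\Lambda,\quad H=\Big\lceil\frac{\Lambda^2Na^2}{\eta^2}\Big\rceil,\quad \bar B=\Lambda^2\gamma H,\quad s=\frac a{\bar B\sqrt\Lambda},\quad \Delta=\frac{k\gamma}{sn},\quad \zeta=\min\Big\{a,\frac{k\gamma}n,\frac{s\Delta^2}{2\bar B}\Big\}.$$
Note that $\Lambda^2\le H\le N$ and $H\le2\Lambda^4Na^2/\gamma^2$.

**Releasing a sparse correction.** The first subroutine works at the current scale $\gamma$, center $c\in K$ and weights $w$. Its arguments are a radius $r$, a guess $b\in\mathbb R^m$, tolerances $\vartheta\in[0,\infty]^m$, a set $J\subseteq[m]$ and a budget $B\le\bar B$.

Call $(v,q)$ *admissible* if $v\in K$, the vector $q\in\mathbb R^m$ is supported on $J$, and $\|q\|_1\le B$. We want $v$ to stay near $c$ and to agree with the corrected guess $b+q$. The failure to do so is measured by
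$$\operatorname{pen}(v,q)=\max_{z\in[m]}\max\big\{0,\ |v_z-c_z|-r,\ |v_z-b_z-q_z|-\vartheta_z\big\}.$$
For $S\subseteq[n]$ and $g\in\mathbb R^m$, define the concave objective
$$\Phi_{S,g}(v,q)=\frac kn\sum_{i\in S}\min\{v(X_i)-c(X_i),\,3\gamma\}-w(v-c)+s\langle g,q\rangle-\frac{28}\eta\operatorname{pen}(v,q).\tag{1}$$
Let $\psi_S(g)$ be its supremum over admissible pairs. Let $(v_{S,g},q_{S,g})$ be an admissible pair whose value is within $\zeta$ of $\psi_S(g)$, computed deterministically without reading the records outside $S$. We say that $(S,g)$ *exposes* an index $i$ if $i\notin S$ and $v_{S,g}(X_i)-c(X_i)<-3\gamma$.

We write $S\sim G$ when $S$ contains each element of $G$ independently with probability $1/k$. A *random pair* consists of independent $S\sim[n]$ and $g\sim\mathcal N(0,\mathrm{Id}_m)$.

> **Algorithm 1: Release$(r,b,\vartheta,J,B)$**
>
> 1. Draw $\Lambda^3/\gamma^2$ random pairs, called *pilots*. Let $\mathcal E$ be the family of sets $S\cup\{i\}$ such that a pilot $(S,g)$ exposes $i$. Compute the fractional hitting number
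> $$\tau=\min\Big\{\sum_i t_i:\ t\in\mathbb R_{\ge0}^n,\ \sum_{i\in E}t_i\ge1\text{ for all }E\in\mathcal E\Big\}$$
> and a greedy hitting set $R\subseteq[n]$ of $\mathcal E$.
> 2. Draw $\lceil4\Lambda\bar B^2/\Delta^2\rceil$ new random pairs $(S,g)$. Let $(\bar v,\bar q)$ be the average of the solutions $(v_{S\setminus R,g},q_{S\setminus R,g})$.
> 3. If $\tau+\mathrm{Lap}(4)\ge\widehat\Lambda$, where $\widehat\Lambda$ is set in Algorithm 3, abort the whole computation.
> 4. Return $\widehat q=\bar q+\mathcal N(0,(\eta^2/\Lambda)\,\mathrm{Id}_m)$.

**Halving the radius.** The second subroutine improves the guess $b$ in $I$ stages. Each stage halves the fraction of public points on which $b$ is wrong, and raises the tolerance by only $13\eta$.

> **Algorithm 2: Refine$(\gamma,c,w)$**
>
> 1. Set $b=(c_z)_{z\in[m]}$.
> 2. For $i=0,\dots,I-1$, with $\theta=13i\eta$ and $r=\gamma+2i\eta$:
>    - (a) Put each $z\in[m]$ in a set $W$ independently with probability $\min\{1,2^{i+3}H/m\}$.
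>    - (b) Let $\widehat q=\mathrm{Release}(r,b,\vartheta,W,64\gamma H)$, where $\vartheta$ is $\theta$ on $W$ and $\infty$ elsewhere. Set $J=\{z\in W:|\widehat q_z|>2\eta\}$.
>    - (c) Let $\widehat q'=\mathrm{Release}(r+\eta,b,\vartheta',J,\bar B)$, where $\vartheta'$ is $0$ on $J$, $\theta+4\eta$ on $W\setminus J$, and $\infty$ elsewhere.
>    - (d) Find $\widetilde v\in K$ minimizing, to within $\eta$, the largest violation of the constraints
> $$\|v-c\|_Z\le r+2\eta,\quad |v_z-b_z|\le\theta+5\eta\ \ (z\in W\setminus J),\quad |v_z-b_z-\widehat q'_z|\le2\eta\ \ (z\in J).\tag{2}$$
>    - (e) For every $z\in[m]$, replace $b_z$ by the nearest point of $[\widetilde v_z-\theta-6\eta,\ \widetilde v_z+\theta+6\eta]$.
> 3. Return $c'\in K$ minimizing $\max_z|c'_z-b_z|$ to within $\eta$.

> **Algorithm 3: Multiscale Reweighting**
>
> 1. Draw $\widehat\Lambda=\Lambda+\mathrm{Lap}(2)$, and let $w$ be uniform on $[m]$.
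> 2. Begin a *round* by setting $c=0$. For each scale $\gamma$, in decreasing order:
>    - (a) Abort if the number of visits to this scale, including the present one, exceeds $\gamma^2/a^2$.
>    - (b) Let $c'=\mathrm{Refine}(\gamma,c,w)$ and $y=(P_{\mathcal D}-w)(c'-c)+\mathcal N(0,a^2)$.
>    - (c) If $y\ge2\Lambda a$, multiply each $w_z$ by $\exp\big(\frac{\Lambda a}{9\gamma^2}(c'_z-c_z)\big)$, normalize, and begin a new round. Otherwise set $c=c'$.
> 3. Output $w$ once a round ends without an update, or upon an abort.

We run Algorithm 3 on disjoint blocks of a random subsample, for several values of $a$, and select one of the results privately. This gives the main theorem.

**Theorem 2.** *Let $N\ge2$ and $\varepsilon,\delta,\beta,\sigma\in(0,1]$. There is an oracle-efficient algorithm, using only a linear oracle for $\mathcal F$, that takes*
$$O\big(N\Lambda^{13}\log(2/\beta)/\varepsilon\big)\ \text{private samples}\quad\text{and}\quad O\big(N^3\Lambda^{19}\log(2/\beta)/\sigma\big)\ \text{public samples}$$
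*and outputs a distribution $\widehat\nu$ on the public points. It is $(\varepsilon,\delta)$-private for every class $\mathcal F$ and all data. If $\nu$ is $\sigma$-smooth with respect to $\mu$, then with probability at least $1-\beta$,*
$$\|\widehat\nu-\nu\|_{\mathcal F}=O\big(\Lambda^2(\mathfrak R_N(\mathcal F)+N^{-1/2})\big).$$

Theorem 1 follows because $N\mathfrak R_N(\mathcal F)$ is nondecreasing in $N$. On a finite domain every distribution is smooth with respect to the uniform one, so the algorithm can generate its own public data.

**Corollary 1.** *Let $\mathcal X$ be finite. There is an $(\varepsilon,\delta)$-private algorithm that, given any data set $\mathcal D$ of size at least $\widetilde O(N/\varepsilon)$, returns with probability $1-\beta$ a distribution $\widehat\nu$ with $\|\widehat\nu-P_{\mathcal D}\|_{\mathcal F}=\widetilde O(\mathfrak R_N(\mathcal F)+N^{-1/2})$. It uses no public data, and it is oracle-efficient with running time polynomial in $|\mathcal X|$. Here $\widetilde O$ also hides powers of $\log|\mathcal X|$.*

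To apply these results to a norm, let $\phi$ map $\mathcal X$ into its unit ball and take $\mathcal F=\{x\mapsto\langle u,\phi(x)\rangle:\|u\|_*\le1\}$. Then $\|\widehat\nu-\nu\|_{\mathcal F}=\|\mathbb E_{\widehat\nu}\phi-\mathbb E_\nu\phi\|$. A norm with type-2 constant $T_2$ has $\mathfrak R_N\le T_2/\sqrt N$, so the error is $\widetilde O(T_2/\sqrt{\varepsilon n})$. This covers $\ell_p$ and Schatten-$p$ norms for $p\ge2$, and the operator norm.

## 4 Analysis Techniques

This section states the lemmas behind Theorem 2 and explains them. Complete proofs are in the appendices.

A quantity is *polynomial* if it is bounded by a fixed polynomial in $N$, $1/\sigma$ and $\Lambda$. Taking $C_0$ large makes the logarithm of each such quantity an arbitrarily small fraction of $\Lambda$. In particular, $I,L\le\Lambda/500$. A probability is *negligible* if it is at most $e^{-c_1\Lambda}$, where $c_1>0$ is an absolute constant independent of $C_0$. For large $C_0$, a polynomial multiple of a negligible probability is negligible, and is smaller than $\delta/100$.

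### 4.1 Stability Analysis

By Gaussian integration by parts, the mean of the perturbed maximizer $q_{S,g}$ is essentially $s^{-1}\mathbb E[g\,\psi_S(g)]$. For any random variable $Y$, applying Cauchy–Schwarz in each direction gives
$$\|\mathbb E[gY]\|_2\le(\mathbb E Y^2)^{1/2}.\tag{3}$$
Stability of the optimal value therefore implies stability of the averaged maximizer, with no loss in the dimension.

The difficulty is that a record must change the optimal value in proportion to $\gamma$. The constraint on $v-c$ holds only at public points, and a private record may lie far from all of them. Clipping on both sides in (1) would solve this problem, but it would destroy concavity. We clip only from above, and delete records to control the other side.

Deleting the exposed records alone does not suffice, because several outliers can mask one another. Subsampling tends to separate such outliers, and the hitting set removes them together with the records that cause their exposure. The set $R$ need not be stable. It is enough that, after deleting $R$, any few further deletions have little effect.

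**Lemma 1 (Stability of Release).** *Fix the arguments of Release and neighbors $\mathcal D,\mathcal D'$. Run Steps 1 and 2 on both with the same random pairs, obtaining $\tau,\bar q$ and $\tau',\bar q'$. Then $|\tau-\tau'|\le1$, and the event $\{\tau\le2\Lambda,\ \|\bar q-\bar q'\|_2>10\Delta\}$ has negligible probability.*

### 4.2 Output Perturbation Analysis

The *transcript* of Algorithm 3 consists of the random pairs, the sets $W$, the outcomes of the tests in Release, and the noisy values $\widehat q$, $\widehat q'$ and $y$. Together with $Z$, it determines the arguments of every call and the output. All of the tests share one noisy threshold, and the first failure ends the computation. They therefore form a single run of the sparse vector technique.

**Lemma 2 (Privacy).** *For every $\mathcal F$ and $Z$, the transcript of Algorithm 3 is $(2,\delta_0)$-private, where $\delta_0$ is negligible.*

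### 4.3 Accuracy Guarantees and Concluding the Proof

Assume now that $\mathfrak R_N(\mathcal F)\le a$ and that $\nu$ is $\sigma$-smooth. For the current weights $w$, define the *advantage* $A(v)=(\nu-w)(v)$. A *witness* for a call to Release is an admissible pair with zero penalty.

A function that is small on the public sample is very likely to be small at a fresh private point. By Lemma 2, each record behaves almost like a fresh point. Hence on random data no record is deleted.

**Lemma 3 (Accuracy of Release).** *There is an event $\mathcal G$ of probability at least $0.9$ on which the following holds. Every call to Release that has $r\le2\gamma-\eta$ and a witness $(v^\circ,q^\circ)$ returns without aborting, and*
$$\operatorname{pen}(\bar v,\bar q)\le\eta,\qquad A(\bar v)\ge A(v^\circ)-24a,\qquad\|\widehat q-\bar q\|_\infty\le\eta.$$

In Refine, the set $W$ contains only $O(H)$ of the points where $b$ is wrong. The first call locates the errors, and the second measures the function there. Step (e) extends the correction to all public points. Replacing $b$ by $\widetilde v$ would double the tolerance at every stage, whereas moving $b$ only as far as necessary makes the tolerance grow additively.

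**Lemma 4 (Accuracy of Refine).** *Consider a call to Refine, and let $v\in K$ be determined before the call, with $\|v-c\|_Z\le\gamma$. On $\mathcal G$, outside a further event of negligible probability, the call returns $c'$ and determines some $v'\in K$ such that*
$$\|v'-c'\|_Z\le\gamma/2,\qquad A(v')\ge A(v)-\Lambda a,\qquad\|c'-c\|_Z\le3\gamma.$$

If a round ends without an update, a nearly best function has been written as a sum of increments with small advantage and a small remainder. The weights are then accurate.

**Lemma 5.** *With probability at least $3/4$, the output of Algorithm 3 satisfies $\|w-\nu\|_{\mathcal F}\le3\Lambda^2a$.*

Appendix D derives Theorem 2 and Corollary 1 from Lemmas 2 and 5.

## 5 Differentially Private Regression

We now return to the setting of [BBDSW24]. Private records are labeled pairs $(X,Y)$, and public records are unlabeled. Only the marginal of $X$ is assumed to be $\sigma$-smooth. Attaching random labels to the public points makes the joint distribution smooth with a polynomially smaller parameter, which costs only logarithms in private samples.

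**Theorem 3.** *Let $\ell:[-1,1]\times\mathcal Y\to[0,1]$ be $\lambda$-Lipschitz in its first argument, with $\lambda\ge1$. Suppose that $\ell$ is convex in that argument, or that $\mathcal Y$ is finite. For every $N\ge2$, there is an $(\varepsilon,\delta)$-private algorithm that uses $\widetilde O(N/\varepsilon)$ private samples, and polynomially many unlabeled public samples and ERM calls. With probability $1-\beta$ it outputs $\widehat f\in\mathcal F$ with*
$$\mathbb E\,\ell(\widehat f(X),Y)-\inf_{f\in\mathcal F}\mathbb E\,\ell(f(X),Y)=\widetilde O\big(\lambda(\mathfrak R_N(\mathcal F)+N^{-1/2})\big).$$
*In the non-convex case, the polynomial depends on $|\mathcal Y|$ and $\widetilde O$ hides powers of $\log|\mathcal Y|$. In particular, if $\mathcal F$ has Gaussian complexity at most $\sqrt d$ with $d\ge1$, then $\widetilde O(\lambda^2d/(\varepsilon\alpha^2))$ private samples give excess risk $\alpha$.*

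Standard arguments show that these rates cannot be improved beyond logarithmic factors, in the following two senses.

**Proposition 1.**

*(a) Fix any $\mathcal F$ and any estimator, private or not, that knows $\mu$ and sees $n$ samples from $\nu$. The supremum of $\mathbb E\|\widehat\nu-\nu\|_{\mathcal F}$ over $\mu$ and $\frac12$-smooth $\nu$ is at least $\frac14(\mathfrak R_{2n}(\mathcal F)-(2n)^{-1/2})$.*

*(b) Let $d\ge1$, $\alpha\le1/4$ and $\delta\le\varepsilon$. For some class of Gaussian complexity at most $\sqrt d$, with the loss $|u-y|/2$, every $(\varepsilon,\delta)$-private learner with expected excess risk below $\alpha$ needs $\Omega(d/(\varepsilon\alpha^2))$ samples, even if it knows the marginal of $X$.*

Part (b) is a worst-case statement. Particular classes can have a better dependence on small $\varepsilon$, as in binary classification [ABM19]. We leave open whether Theorem 2 holds with $\delta=0$, or with $\widetilde O(N/\sigma)$ public samples.

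## Appendix A. Standard Tools and Running Time

Besides symmetrization, contraction and the usual concentration inequalities, we use the following results.

**(T1) Covering numbers [ABCH97].** Points $x_1,\dots,x_t$ are $\rho$*-shattered* by $K$ if there are numbers $r_i$ such that, for all signs $\xi_i$, some $v\in K$ has $\xi_i(v(x_i)-r_i)\ge\rho$ for every $i$. Let $\operatorname{fat}_\rho(K)$ be the largest such $t$. For $\rho\le1$, the restriction of $K$ to any $M$ points has a sup-norm $\rho$-cover of log-size $O\big((1+\operatorname{fat}_{\rho/4}(K))\log^2(2M/\rho)\big)$.

**(T2) Greedy hitting sets [Lov75].** If a nonempty family $\mathcal E$ has fractional hitting number $\tau$, the greedy hitting set has size at most $\tau(1+\log|\mathcal E|)$.

**(T3) Sparse vector [DR14, Theorem 3.23].** Add independent $\mathrm{Lap}(4)$ noise to each of a sequence of numbers, compare them with one threshold carrying $\mathrm{Lap}(2)$ noise, and stop at the first exceedance. Changing each number by at most $1$ changes the probability of any sequence of outcomes by a factor of at most $e$.

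**(T4) Subsampling.** Run an $(\varepsilon_0,\delta)$-private algorithm on $n_1$ records drawn from a data set of size $n_2$, and put $p=n_1/n_2$. If the records are drawn without replacement, the result is $(p(e^{\varepsilon_0}-1),p\delta)$-private [BBG18]. If they are drawn with replacement, $\varepsilon_0\le1$ and $p\le1/2$, the result is $(6p\varepsilon_0,\,4pe^{6p\varepsilon_0}\delta)$-private [BNSV15].

**Running time.** The limits on visits bound the total number of calls and random pairs by a polynomial. Each optimization in Algorithms 1 and 2 involves the values of $v$ at polynomially many points. When written as a maximization, its objective is a sum of minima of affine functions, with coefficients polynomial in the parameters and $\|g\|_2$.

Replacing each minimum by a soft minimum gives a concave approximation of any inverse-polynomial accuracy, with a polynomially Lipschitz gradient. The Frank–Wolfe method with approximate linear steps [Jag13] maximizes it to the required accuracy in polynomially many iterations. A linear step over $K$ takes two oracle calls, and a linear step over the $\ell_1$ ball is explicit. Each iterate is a finite convex combination of signed oracle answers, so it can be evaluated anywhere. Finally, $\tau$ is the value of a linear program of polynomial size.

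## Appendix B. Privacy Analysis

### B.1 Proof of Lemma 1

Let $i^*$ be the index at which the data sets differ. A set $S\cup\{i\}$ that avoids $i^*$ is produced by a pilot on $\mathcal D$ exactly when it is produced by that pilot on $\mathcal D'$. Adding weight $1$ at $i^*$ therefore turns a fractional hitting set for either family into one for the other. Hence $|\tau-\tau'|\le1$.

For $G\subseteq[n]$, define
$$Q(G)=s^{-1}\,\mathbb E_{S\sim G,\,g}[g\,\psi_S(g)].$$

**Step 1: $\bar q$ is close to $Q([n]\setminus R)$.** Fix $G$, and let $\Psi(x)=\mathbb E_{S\sim G,\,g}\,\psi_S(g+x)$. Differentiating the Gaussian density gives $\nabla\Psi(x)=\mathbb E[g\,\psi_S(g+x)]$, so $\nabla\Psi(0)=sQ(G)$. Each $\psi_S$ is $s\bar B$-Lipschitz in the Euclidean norm, so (3) shows that $\nabla\Psi$ is $s\bar B$-Lipschitz.

Let $u$ be a unit vector and $t>0$. Evaluating $\Phi_{S,g+tu}$ at $(v_{S,g},q_{S,g})$ gives
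$$\psi_S(g+tu)\ge\psi_S(g)-\zeta+ts\langle u,q_{S,g}\rangle .$$
Taking expectations, and using $\Psi(tu)-\Psi(0)\le ts\langle u,Q(G)\rangle+s\bar Bt^2/2$, we obtain
$$\langle u,\mathbb E q_{S,g}-Q(G)\rangle\le\frac\zeta{st}+\frac{\bar Bt}2 .$$
Optimizing over $t$ and $u$ yields $\|\mathbb Eq_{S,g}-Q(G)\|_2\le\sqrt{2\zeta\bar B/s}\le\Delta$.

Given $R$, the vector $\bar q$ is an average of $P\ge4\Lambda\bar B^2/\Delta^2$ independent copies of $q_{S,g}$ with $S\sim[n]\setminus R$. Each copy has norm at most $\bar B$. By McDiarmid's inequality, $\bar q$ is within $\bar B(1+\sqrt{2\Lambda})/\sqrt P\le\Delta$ of its mean, except with probability $e^{-\Lambda}$. Outside that event,
$$\|\bar q-Q([n]\setminus R)\|_2\le2\Delta.\tag{4}$$

**Step 2: the effect of one record.** Suppose $i\notin S$. Adding $i$ to $S$ raises the objective by at most $3\gamma k/n$ at every admissible pair. For a bound in the other direction, evaluate $\Phi_{S\cup\{i\},g}$ at $(v_{S,g},q_{S,g})$ and use $\zeta\le k\gamma/n$. Together these give
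$$|\psi_{S\cup\{i\}}(g)-\psi_S(g)|\le\frac kn\big(4\gamma+2\cdot\mathbf 1[(S,g)\text{ exposes }i]\big).$$
For $i\notin G$ we have
$$Q(G\cup\{i\})-Q(G)=\frac1{sk}\,\mathbb E_{S\sim G,\,g}\big[g\,(\psi_{S\cup\{i\}}(g)-\psi_S(g))\big].$$
By (3), it follows that
$$\mathbb P_{S\sim G,\,g}\big((S,g)\text{ exposes }i\big)\le\gamma^2\quad\Longrightarrow\quad\|Q(G\cup\{i\})-Q(G)\|_2\le\frac{6\gamma}{sn}.\tag{5}$$

**Step 3: what a hitting set certifies.** For $U\subseteq[n]$ with $|U|\le k$ and $i\notin U$, let $\pi(U,i)$ be the probability that a random pair has $S\cap U=\emptyset$ and exposes $i$. If $\pi(U,i)>\gamma^2/2$, then some pilot has this property except with probability $e^{-\Lambda^3/2}$, and in that case $U$ is not a hitting set of $\mathcal E$. There are at most $(n+1)^{k+1}$ choices of $(U,i)$. Thus, outside a negligible event, every hitting set $U$ of size at most $k$ satisfies
$$\pi(U,i)\le\gamma^2/2\quad\text{for all }i\notin U.\tag{6}$$

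**Step 4: a common subset.** Assume that (4) and (6) hold for both data sets, and that $\tau\le2\Lambda$. By (T2), both hitting sets $R$ and $R'$ have size at most $k/5$. Hence $R^*=R\cup R'\cup\{i^*\}$ has size at most $k/2$.

Pass from $[n]\setminus R$ to $[n]\setminus R^*$ by deleting one index at a time. After deleting an index $i$, the remaining set is $G=[n]\setminus U$ for some $U$ with $R\subseteq U\subseteq R^*$, and $i\notin R$. Drawing $S\sim G$ is the same as drawing $S\sim[n]$ conditioned on avoiding $U$. Therefore
$$\mathbb P_{S\sim G,\,g}\big((S,g)\text{ exposes }i\big)\le\frac{\pi(R,i)}{(1-1/k)^{|U|}}\le\gamma^2 .$$
Summing (5) over at most $k/2$ deletions gives $\|Q([n]\setminus R)-Q([n]\setminus R^*)\|_2\le3\Delta$. With (4), this shows that $\bar q$ is within $5\Delta$ of $Q([n]\setminus R^*)$.

The same argument applies to $\mathcal D'$. The vector $Q([n]\setminus R^*)$ is the same for both data sets, because $i^*\in R^*$. Hence $\|\bar q-\bar q'\|_2\le10\Delta$. ∎

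### B.2 Proof of Lemma 2

Fix $Z$ and neighbors $\mathcal D,\mathcal D'$. A transcript determines, under either data set, each value of $\tau$ and the mean of each Gaussian release. Its density is a product of three factors:

- the density of the random pairs and the sets $W$, which does not depend on the data;
- the probability of the test outcomes, averaged over $\widehat\Lambda$;
- the densities of the Gaussian releases.

By Lemma 1 and (T3), the second factor changes by a ratio of at most $e$ between $\mathcal D$ and $\mathcal D'$.

For the $t$-th Gaussian release, let $\kappa_t$ be the Euclidean distance between its two means, divided by the standard deviation of its noise. Call a release at scale $\gamma$ *safe* if $\kappa_t\le20a/(\Lambda^2\gamma)$. A release of $y$ is always safe, since $\kappa_t\le4/(na)\le4a/\Lambda^{12}$. The output of a call to Release is safe whenever $\|\bar q-\bar q'\|_2\le10\Delta$, since
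$$\frac{10\Delta\sqrt\Lambda}\eta=\frac{10\Lambda^{7/2}}{sn}=\frac{10\Lambda^6\gamma H}{an}\le\frac{20\Lambda^{10}Na}{n\gamma}=\frac{20a}{\Lambda^2\gamma}.$$

Now run the algorithm on $\mathcal D$. Outside a negligible event, all Laplace variables have magnitude less than $\Lambda/2$, so a call passes its test only if $\tau\le2\Lambda$. The random pairs of each call are drawn afresh once its arguments are fixed. Lemma 1 and a union bound therefore show that an unsafe release occurs with negligible probability.

The logarithm of the ratio of the Gaussian factors is $\sum_t(\kappa_t^2/2+\kappa_tG_t)$, where $G_t$ is standard normal given the past. Put $\widetilde\kappa_t=\kappa_t$ for safe releases and $\widetilde\kappa_t=0$ otherwise. Each visit to a scale makes at most $2I+1$ releases, so the limits on visits give, on every run,
$$\sum_t\widetilde\kappa_t^2\le\sum_\gamma\frac{\gamma^2}{a^2}(2I+1)\frac{400a^2}{\Lambda^4\gamma^2}\le\frac1\Lambda .$$
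The exponential martingale inequality yields $\mathbb P(\sum_t\widetilde\kappa_tG_t>1/2)\le e^{-\Lambda/8}$. Thus the full density ratio is at most $e^2$ outside an event of negligible probability under $\mathcal D$, which proves the lemma. ∎

## Appendix C. Accuracy Analysis

Throughout this appendix, $\mathfrak R_N(\mathcal F)\le a$ and $\nu$ is $\sigma$-smooth.

### C.1 Uniform Bounds

**Lemma 6.** *(i) For any points $x_1,\dots,x_t$, we have $\mathbb E\|\sum_{i\le t}\xi_i\delta_{x_i}\|_{\mathcal F}\le a(t+N)$. (ii) At each scale, the restriction of $K$ to any $2m$ or fewer points has a sup-norm $(\eta/2)$-cover of size at most $e^H$.*

*Proof.* By Jensen's inequality, adding terms can only increase the expectation in (i). Padding the sum and splitting it into $\lceil t/N\rceil$ blocks of size $N$ proves (i).

For (ii), suppose that $t\le N$ points are $\rho$-shattered, and repeat each of them $\lfloor N/t\rfloor$ times. Khintchine's inequality gives
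$$Na\ge\rho t\sqrt{\lfloor N/t\rfloor/2}\ge\rho\sqrt{tN}/2.$$
If $\rho>2a$, this rules out $t=N$, and so $\operatorname{fat}_\rho(K)\le4Na^2/\rho^2$. We take $\rho=\eta/8$, which exceeds $2a$ because $\eta\ge\Lambda a$, and apply (T1). ∎

We regard all of the random pairs as drawn in advance, independently of the data. There are polynomially many of them.

**Lemma 7.** *Outside a negligible event, the following hold at every scale $\gamma$.*

*(i) Every $u\in2K$ with $\|u\|_Z\le2\gamma$ satisfies $\nu(|u|>3\gamma)\le p_0:=10/(\Lambda^{18}N^2)$.*

*(ii) Every random pair $(S,g)$ satisfies $\|g\|_\infty\le\sqrt\Lambda$ and*
$$\sup_{u\in2K}\Big|\frac kn\sum_{i\in S}\min\{u(X_i),3\gamma\}-\nu(\min\{u,3\gamma\})\Big|\le10a .$$

*(iii) We have $\|P_{\mathcal D}-\nu\|_{\mathcal F}\le5a$, and some distribution $w^*$ on the public points has $\|w^*-\nu\|_{\mathcal F}\le5a$.*

*Proof.* (i) Suppose that some $u\in2K$ has $\|u\|_Z\le2\gamma$ and $\mu(|u|>3\gamma)>10H/m$. With probability at least $1/2$, an independent second sample of size $m$ then contains at least $5H$ points where $|u|>3\gamma$.

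By Lemma 6, the class $2K$ has an $\eta$-cover of size $e^H$ on the combined sample. The cover element near $u$ exceeds $5\gamma/2$ in magnitude at no point of the first sample, and at $5H$ or more points of the second. Now swap the $j$-th points of the two samples at random, independently for each $j$. A fixed cover element has this property with probability at most $2^{-5H}$. The original event therefore has probability at most $2e^H2^{-5H}$.

Outside that event, smoothness and $H\le N$ give $\nu(|u|>3\gamma)\le10N/(\sigma m)\le p_0$.

(ii) The bound on $g$ is a Gaussian tail bound. The pairs $(\mathbf 1[i\in S],X_i)$ are independent. Symmetrization, contraction and Lemma 6(i) bound the expected supremum by $\frac{8k}n\,a(n/k+N)\le9a$. Each pair changes the supremum by at most $4k/n$. By McDiarmid's inequality, the supremum exceeds its mean by $a$ with probability at most $\exp(-a^2n/(8k^2))\le e^{-\Lambda}$.

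(iii) For $t\ge n$ independent samples from $\nu$, symmetrization and Lemma 6(i) bound the expected error of the empirical distribution by $4a$. The error exceeds $5a$ with probability at most $e^{-a^2t/2}$. This proves the first claim.

For the second, keep each public point independently with probability $\sigma\frac{d\nu}{d\mu}(Z_z)$. Outside a negligible event, at least $\sigma m/2\ge n$ points are kept. Given their indices, they are independent samples from $\nu$. Let $w^*$ be their empirical distribution. ∎

### C.2 Proof of Lemma 3

Call a pilot *local* if $\|v_{S,g}-c\|_Z\le2\gamma$. We first show that local pilots are unlikely to expose any index.

Fix $Z$ satisfying Lemma 7(i), and fix $i\in[n]$. For a transcript $\mathcal T$, let $\mathcal B_i(\mathcal T)\subseteq\mathcal X$ be the union of the sets $\{|v_{S,g}-c|>3\gamma\}$ over all local pilots with $i\notin S$. This set is determined by $\mathcal T$ and the records other than $X_i$. The total number of pilots is at most
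$$\sum_\gamma\frac{\gamma^2}{a^2}\cdot2I\cdot\frac{\Lambda^3}{\gamma^2}\le\Lambda^5N,$$
so $\nu(\mathcal B_i(\mathcal T))\le\Lambda^5Np_0$ for every transcript.

Let $\mathcal T'$ be the transcript obtained when $X_i$ is replaced by an independent copy. Apply Lemma 2 conditionally on both data sets, and then average. Since $X_i$ is independent of $\mathcal B_i(\mathcal T')$, we get
$$\mathbb P(X_i\in\mathcal B_i(\mathcal T))\le e^2\,\mathbb P(X_i\in\mathcal B_i(\mathcal T'))+\delta_0\le e^2\Lambda^5Np_0+\delta_0 .$$
Summing over $i$, some local pilot exposes some index with probability at most $74/\Lambda+n\delta_0\le0.05$.

Let $\mathcal G$ be the event on which all of the following hold:

- the conclusions of Lemma 7;
- no local pilot exposes an index;
- every Laplace variable has magnitude less than $\Lambda/2$;
- every coordinate of Gaussian output noise is at most $\sqrt\Lambda$ standard deviations in magnitude.

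Then $\mathbb P(\mathcal G)\ge0.9$.

On $\mathcal G$, consider a call as in the lemma and one of its random pairs $(S,g)$. Every admissible $(v,q)$ has $|s\langle g,q\rangle|\le a$, so Lemma 7(ii) gives
$$\Phi_{S,g}(v,q)\le A(v-c)+11a-\frac{28}\eta\operatorname{pen}(v,q).$$
The witness has $\|v^\circ-c\|_Z\le2\gamma$. By Lemma 7(i), clipping lowers the mean of $v^\circ-c$ by at most $2p_0\le a$, and so $\Phi_{S,g}(v^\circ,q^\circ)\ge A(v^\circ-c)-12a$. Since $\zeta\le a$, the computed solution satisfies
$$A(v_{S,g})-\frac{28}\eta\operatorname{pen}(v_{S,g},q_{S,g})\ge A(v^\circ)-24a.\tag{7}$$
As $|A|\le2$ on $K$ and $a\le1$, it follows that $\operatorname{pen}(v_{S,g},q_{S,g})\le\eta$.

In particular, every pilot is local, because $r+\eta\le2\gamma$. Hence $\mathcal E$ and $R$ are empty, $\tau=0$, and the test passes. The pair $(\bar v,\bar q)$ is then an average of solutions satisfying (7). Linearity of $A$ and convexity of the penalty give the first two claims. The bound on the output noise gives the third. ∎

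### C.3 Proof of Lemma 4

We show by induction that at the start of stage $i$ there is $v^{(i)}\in K$, determined by the past, such that
$$\|v^{(i)}-c\|_Z\le\gamma+2i\eta,\qquad A(v^{(i)})\ge A(v)-48ia,\qquad\max_z|b_z-c_z|\le2\gamma,$$
and
$$\#\{z:|v^{(i)}_z-b_z|>13i\eta\}\le2^{-i}m.\tag{8}$$
For $i=0$ take $v^{(0)}=v$. Now assume the claim at stage $i$, and let $\theta$ and $r$ be as in the algorithm. Since $I\le\Lambda/500$, all radii below are at most $2\gamma-\eta$, so Lemma 3 applies whenever a witness exists.

**The first call.** By (8) and a Chernoff bound, outside a negligible event, at most $16H$ points of $W$ have $|v^{(i)}_z-b_z|>\theta$. Set $q^\circ_z=v^{(i)}_z-b_z$ at these points and $q_z^\circ=0$ elsewhere. Each entry has magnitude at most $4\gamma$, so $(v^{(i)},q^\circ)$ is a witness with budget $64\gamma H$.

Let $(\bar v,\bar q)$ be the pair given by Lemma 3. On $J$ we have $|\bar q_z|>\eta$, so $|J|\le64\Lambda H$. On $W\setminus J$ we have $|\bar q_z|\le3\eta$, so $|\bar v_z-b_z|\le\theta+4\eta$. Also $\|\bar v-c\|_Z\le r+\eta$.

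**The second call.** The vector equal to $\bar v_z-b_z$ on $J$, and zero elsewhere, has $\ell_1$ norm at most $256\Lambda\gamma H\le\bar B$. Together with $\bar v$, it is a witness for the second call. Let $v^{(i+1)}$ be the averaged function computed in that call. By Lemma 3, it satisfies (2), and $A(v^{(i+1)})\ge A(v^{(i)})-48a$.

**The new guess on $W$.** Since (2) is feasible, $\widetilde v$ violates it by at most $\eta$. Let $b'$ be the updated guess.

- On $W\setminus J$ we have $|\widetilde v_z-b_z|\le\theta+6\eta$, so $b'_z=b_z$.
- On $J$ we have $|v^{(i+1)}_z-\widetilde v_z|\le5\eta$ and $|\widetilde v_z-b'_z|\le\theta+6\eta$.

In both cases,
$$|v^{(i+1)}_z-b'_z|\le\theta+11\eta\qquad(z\in W).\tag{9}$$
Each $b'_z$ lies between $b_z$ and $\widetilde v_z$, so $\max_z|b'_z-c_z|\le2\gamma$.

**The new guess outside $W$.** Fix an $(\eta/2)$-cover of $K$ on $Z$, of size at most $e^H$. For $x,x'\in\mathbb R^m$, let $F(x,x')_z$ be $x_z$ minus the point of $[x'_z-\theta-6\eta,\,x'_z+\theta+6\eta]$ nearest to $b_z$. The map $F$ is fixed before $W$ is drawn, and it is $1$-Lipschitz in each argument for the sup norm.

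For each pair $(x,x')$ of cover elements, consider the set $\{z:|F(x,x')_z|>\theta+12\eta\}$. If it has more than $2^{-i-1}m$ points, then $W$ misses it with probability at most $e^{-4H}$. Except with probability $e^{-2H}$, therefore, each of these sets that $W$ misses has at most $2^{-i-1}m$ points.

By (9), $W$ misses the set belonging to the pair that approximates $(v^{(i+1)},\widetilde v)$. Outside that set, $|v^{(i+1)}_z-b'_z|\le\theta+13\eta$. This proves (8) for $i+1$.

**The output.** Since $2^{-I}m<1$, the final guess is within $13I\eta$ of $v':=v^{(I)}$ at every public point. Hence $\|v'-c'\|_Z\le(26I+1)\eta\le\gamma/2$, and $\|c'-c\|_Z\le\gamma/2+2\gamma\le3\gamma$. The loss in advantage is at most $48Ia\le\Lambda a$. ∎

### C.4 Proof of Lemma 5

If $\Lambda^2a>1$ the claim is trivial, so assume otherwise. At the start of each round, choose $v\in K$ with $A(v)\ge\|\nu-w\|_{\mathcal F}-a$. This function is within distance $1$ of $c=0$, so Lemma 4 applies at the first scale. Its conclusion supplies the hypothesis at the next scale, and so on. With probability at least $3/4$, the event $\mathcal G$ holds and all of these applications succeed. We work on this event, on which no call to Release aborts.

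At each scale, the increment $u=c'-c\in2K$ satisfies $\|u\|_Z\le3\gamma$ and
$$|y-A(u)|\le10a+\sqrt\Lambda\,a\le\Lambda a/2.$$

**The limits on visits are never exceeded.** At an update, $(w^*-w)(u)\ge\frac32\Lambda a-10a\ge\Lambda a$. Put $t=\Lambda a/(9\gamma^2)$. By Hoeffding's lemma, the update lowers $\mathrm{KL}(w^*\|w)$ by
$$t\,w^*(u)-\log w(e^{tu})\ \ge\ t\,(w^*-w)(u)-\frac92t^2\gamma^2\ \ge\ \frac{\Lambda^2a^2}{18\gamma^2}.$$
The initial divergence is at most $\log m\le\Lambda$. Every earlier round that visited scale $\gamma$ ended with an update at a scale no larger than $\gamma$. The number of visits to $\gamma$ is therefore always at most $1+18\gamma^2/(\Lambda a^2)\le\gamma^2/a^2$.

**The last round.** It follows that some round ends without an update. Each of its increments has advantage at most $3\Lambda a$, so its final center has $A(c)\le3L\Lambda a$. The final function $v'$ given by Lemma 4 satisfies
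$$A(v')\ge\|\nu-w\|_{\mathcal F}-a-L\Lambda a,\qquad\|v'-c\|_Z<\Lambda^2a.$$
Since $w$ and $w^*$ are both supported on the public points,
$$A(v'-c)\le(w^*-w)(v'-c)+10a\le2\Lambda^2a+10a.$$
Combining these bounds gives $\|\nu-w\|_{\mathcal F}\le(2\Lambda^2+4L\Lambda+11)a\le3\Lambda^2a$. ∎

## Appendix D. Concluding the Proofs

### D.1 Proof of Theorem 2

Let $a^*=\max\{\mathfrak R_N(\mathcal F),N^{-1/2}\}$. For each power of two $a\in[N^{-1/2},1]$, run Algorithm 3 independently $\lceil\log(4/\beta)\rceil$ times, using a separate block of private and public data for each run. This gives $M=O(\Lambda\log(2/\beta))$ candidates. One value of $a$ lies in $[a^*,2a^*]$. By Lemma 5, some candidate has error at most $6\Lambda^2a^*$, except with probability $\beta/4$.

Take a further block $\mathcal D_0$ of $Mn$ private records. As in Lemma 7(iii), $\|P_{\mathcal D_0}-\nu\|_{\mathcal F}\le5a^*$ except with probability $\beta/4$. For each candidate $w$, use the oracle to compute $\|P_{\mathcal D_0}-w\|_{\mathcal F}$ to within $1/(Mn)$. These scores have sensitivity at most $4/(Mn)$.

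Select a candidate by the exponential mechanism with privacy parameter $2$. Except with probability $\beta/4$, its score is within $O(\log(4M/\beta)/(Mn))=O(a^*)$ of the smallest [DR14]. Its error is therefore $O(\Lambda^2a^*)$.

Each record belongs to one block, so by Lemma 2 this procedure is $(2,\delta)$-private. It uses $2Mn$ private records. Finally, run it on a uniformly random ordered subsample, drawn without replacement from $\lceil14Mn/\varepsilon\rceil$ records. Since $e^2-1<7$, the result is $(\varepsilon,\delta)$-private by (T4). The subsample is still i.i.d., so the accuracy is unchanged. The running time was bounded in Appendix A. ∎

### D.2 Proof of Corollary 1

Let $\nu=P_{\mathcal D}$, let $\mu$ be uniform on $\mathcal X$, and put $\sigma=1/|\mathcal X|$. Apply Theorem 2 with privacy parameters $(1,\delta/2)$, and let $n_1$ be the number of private samples it requires. Draw these samples from $\mathcal D$ with replacement, and draw the public samples from $\mu$. Theorem 2 gives the accuracy claim. If $|\mathcal D|\ge6n_1/\varepsilon$, then (T4) gives $(\varepsilon,\delta)$-privacy. ∎

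### D.3 Proof of Theorem 3

Suppose first that $\mathcal Y$ is finite. Give each public point an independent uniform label. The law of $(X,Y)$ is $(\sigma/|\mathcal Y|)$-smooth with respect to the resulting distribution. By contraction, the class of functions $(x,y)\mapsto\ell(f(x),y)$ has Rademacher average at most $2\lambda\mathfrak R_N(\mathcal F)+N^{-1/2}$. A linear oracle for this class is one ERM call for $\mathcal F$. Apply Theorem 2, and return the minimizer of the risk under $\widehat\nu$. Its excess risk is at most twice the error of $\widehat\nu$.

Now suppose that $\ell$ is convex, with $\mathcal Y$ arbitrary. Let $t_j=-1+2j/N$ for $0\le j\le N$. Let $\widetilde\ell(\cdot,y)$ be the piecewise linear interpolation of $\ell(\cdot,y)$ on this grid, so that $|\widetilde\ell-\ell|\le2\lambda/N$. Write its slopes as $\lambda\phi_1\le\dots\le\lambda\phi_N$, and put $\phi_0=-1$ and $\phi_{N+1}=1$.

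Let $P_y$ give mass $(\phi_{j+1}-\phi_j)/2$ to $t_j$. Comparing slopes shows that
$$\widetilde\ell(u,y)=\lambda\,\mathbb E_{t\sim P_y}|u-t|+\text{a term that depends only on }y.$$
Replace each private label $Y_i$ by an independent draw from $P_{Y_i}$. This acts on each record separately, so it preserves privacy. Apply the finite case with the loss $|u-t|/2$ and the $N+1$ grid labels. The excess risk for $\ell$ is at most $2\lambda$ times the excess risk for this loss, plus $4\lambda/N$.

The last statement follows from $\mathfrak R_N(\mathcal F)\le4\sqrt{d/N}$, with $N=\widetilde O(\lambda^2d/\alpha^2)$. ∎

### D.4 Proof of Proposition 1

(a) Put $M=2n$, and fix points $x_0,x_1,\dots,x_M$. For uniform signs $\xi$, define
$$\mu=\frac1{2M}\sum_{i=1}^M(\delta_{x_i}+\delta_{x_0}),\qquad\nu_\xi=\mu+\frac1{2M}\sum_{i=1}^M\xi_i(\delta_{x_i}-\delta_{x_0}).$$
Each $\nu_\xi$ is $\frac12$-smooth. To sample from it, choose a uniform index $i$ and return $x_i$ or $x_0$ according to $\xi_i$.

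Reveal the chosen indices and their signs to the estimator. The set $U$ of unchosen indices is independent of $\xi$, and it contains each index with probability $(1-1/M)^n\ge1/2$. The signs on $U$ remain uniform. Using their symmetry, and then Jensen's inequality in $U$, we get
$$\mathbb E\|\widehat\nu-\nu_\xi\|_{\mathcal F}\ge\frac1{2M}\mathbb E\Big\|\sum_{i\in U}\xi_i(\delta_{x_i}-\delta_{x_0})\Big\|_{\mathcal F}\ge\frac1{4M}\Big(\mathbb E\Big\|\sum_{i=1}^M\xi_i\delta_{x_i}\Big\|_{\mathcal F}-\sqrt M\Big).$$
Taking the supremum over the points proves the claim.

(b) Let $M=\lfloor d/(16\alpha^2)\rfloor$ and $\mathcal F=\{\pm4\alpha\}^{[M]}$. By Cauchy–Schwarz, this class has Gaussian complexity at most $4\alpha\sqrt M\le\sqrt d$. Let $X$ be uniform on $[M]$, and let $Y=4\alpha\xi_X$ for uniform signs $\xi$. The optimal risk is zero.

Changing one record changes the law of the output by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. Flipping one sign $\xi_x$ changes $n/M$ records in expectation. If $n\le M/(4\varepsilon)$, the laws of the output under the two values of $\xi_x$ are therefore within total variation distance $1/2$.

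Every prediction $u$ has $\ell(u,4\alpha)+\ell(u,-4\alpha)\ge4\alpha$. The expected loss at $x$, averaged over $\xi_x$, is thus at least $\frac12\cdot4\alpha\cdot\frac12=\alpha$. Averaging over $x$ shows that the expected excess risk is at least $\alpha$ for some $\xi$. ∎
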